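# Parameterized Approximation for Euclidean $k$-Supplier: The Dependence on $\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** $k$-supplier is the version of $k$-center in which the centers must come from a given set of candidates. Bandyapadhyay, Friggstad and Mousavi gave a $(1+\varepsilon)$-approximation for it in $\mathbb R^d$ with running time $O^*(2^{O((1/\varepsilon)^{O(d)}k^{1-1/d}\log k)})$. For $k$-center, the power of $1/\varepsilon$ in this exponent can be replaced by a logarithm. Assuming the Exponential Time Hypothesis (ETH), we show that this is impossible for $k$-supplier in every fixed dimension $d\ge3$, and we find the correct power.

Specifically, under ETH there is a $\gamma>0$, depending only on $d\ge 3$, such that for every sufficiently small fixed $\varepsilon$, no $(1+\varepsilon)$-approximation runs in time $O^*(2^{\gamma(k/\sqrt\varepsilon)^{1-1/d}})$. The same holds for $\varepsilon=k^{-\beta}$ with any rational $0<\beta\le 2/(3d-1)$. We match this bound with a deterministic $O^*(2^{O((k/\sqrt\varepsilon)^{1-1/d})})$-time $(1+\varepsilon)$-approximation for every fixed $d\geq 2$.

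## 1 Introduction

Center-based clustering summarizes a data set by $k$ representative points. In *$k$-center*, one minimizes the largest distance from a data point to its nearest representative. Often the representatives cannot be placed freely, for instance when they are facilities that can be built only at approved locations. This leads to *$k$-supplier*. Its input is a set $\mathcal C$ of clients, a set $\mathcal F$ of candidate centers and an integer $k$. We seek $F\subseteq\mathcal F$ with $|F|\le k$ that minimizes $\max_{p\in\mathcal C}\mathsf{dist}(p,F)$.

We study the Euclidean case $\mathcal C,\mathcal F\subset\mathbb R^d$ and write $n=|\mathcal C|+|\mathcal F|$. The dimension is fixed, hidden constants may depend on it, and $O^*$ hides factors polynomial in the input size.

Both problems are NP-hard to approximate within some constant factor, even in the plane [FG88]. It is therefore natural to look for approximation schemes parameterized by $k$. Agarwal and Procopiuc [AP02] gave one for $k$-center with running time $O^*((k/\varepsilon)^{O(k^{1-1/d})})$. It also covers *discrete* $k$-center, which is the case $\mathcal C=\mathcal F$ of $k$-supplier. Under ETH, time $O^*((1/\varepsilon)^{o(k^{1-1/d})})$ is impossible. Chitnis and Saurabh [CS22] proved this for the discrete version, and Blank et al. [BBC+26] for the continuous one.

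For general $k$-supplier, Bandyapadhyay, Friggstad and Mousavi [BFM22] obtained running time $O^*(2^{O((1/\varepsilon)^{O(d)}k^{1-1/d}\log k)})$. The power of $1/\varepsilon$ in their exponent has a concrete source. A $k$-center solution of radius 1 needs only $O(1)$ centers in any unit cube, whereas a $k$-supplier solution may need many. The lower bounds above force only a factor $\log(1/\varepsilon)$ in the exponent, and those in [BFM22] concern a fixed approximation ratio. Crowding of centers is known to cause hardness for other problems in $\mathbb R^3$, such as covering by given unit balls [CG14] and discrete $k$-means [BBF+26]. Those results do not give a trade-off between $k$ and $\varepsilon$. This raises two questions.

> Is a power of $1/\varepsilon$ needed in the exponent for $k$-supplier? If so, what is the best possible coefficient of $k^{1-1/d}$?

For $d\ge3$, assuming ETH, we determine this coefficient up to a constant factor: it is $\varepsilon^{-(d-1)/(2d)}$. The upper bound is proved in Section 2.

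**Theorem 1.** *For every fixed $d\ge2$ and all $0<\varepsilon\le1$, there is a deterministic $(1+\varepsilon)$-approximation for $k$-supplier in $\mathbb R^d$ with running time $O^*(2^{O((k/\sqrt\varepsilon)^{1-1/d})})$.*

Our main result is the matching lower bound, proved in Section 3.

**Theorem 2.** *Assume ETH. For every $d\ge3$ there are $\gamma,\varepsilon_0>0$ such that $k$-supplier in $\mathbb R^d$ has no $(1+\varepsilon)$-approximation with running time $O^*(2^{\gamma(k/\sqrt\varepsilon)^{1-1/d}})$ in either of the following cases:*

*(a) $\varepsilon$ is any constant in $(0,\varepsilon_0]$, and the polynomial factor may depend on $\varepsilon$;*

*(b) $\varepsilon=k^{-\beta}$ for any rational constant $0<\beta\le 2/(3d-1)$.*

In $\mathbb R^3$, for example, the optimal exponent is $\Theta(k^{2/3}/\varepsilon^{1/3})$ in these ranges. Part (b) also excludes every exponent of the form $\varepsilon^{-c}k^{1-1/d}\operatorname{polylog}(k/\varepsilon)$ with $c<(d-1)/(2d)$. So under ETH the bound of [AP02] does not extend to $k$-supplier for $d\ge3$.

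| Problem | Upper bound | Ruled out under ETH |
|---|---|---|
| $k$-center, $d\ge2$ | $(k/\varepsilon)^{O(k^{1-1/d})}$ [AP02] | $(1/\varepsilon)^{o(k^{1-1/d})}$ [CS22, BBC+26] |
| $k$-supplier, $d\ge2$ | $2^{O((1/\varepsilon)^{O(d)}k^{1-1/d}\log k)}$ [BFM22] | $(1/\varepsilon)^{o(k^{1-1/d})}$ [CS22] |
| $k$-supplier, $d\ge3$ | $2^{O((k/\sqrt\varepsilon)^{1-1/d})}$, Thm. 1 | $2^{\gamma(k/\sqrt\varepsilon)^{1-1/d}}$, for $\varepsilon$ as in Thm. 2 |

*Table 1: Running times of $(1+\varepsilon)$-approximations, up to polynomial factors.*

Theorem 2 needs restrictions on both $d$ and $\beta$. The filtering step of [BFM22] leaves $k/\varepsilon^{O(d)}$ points. In the plane, the exact algorithm of Marx and Pilipczuk [MP15] then takes time $(k/\varepsilon)^{O(\sqrt k)}$, so (b) fails for $d=2$. In any dimension, brute force takes time $(k/\varepsilon)^{O(k)}$, so (b) fails for $\beta>2/(d-1)$. We do not determine the optimal running time when $\beta>2/(3d-1)$.

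## 2 $k$-Supplier

In this section we prove Theorem 1. Put $m=d-1$ and $\lambda=\varepsilon^{-m/2}$, so that the target exponent is $\lambda^{1/d}k^{1-1/d}$. We may assume $k\le n$.

We show that there are only $2^{O(\lambda^{1/d}j^{1-1/d})}$ essentially different ways to open $j$ centers in a small grid cell. This refines the entropy bounds for convex sets of Dudley [Dud74] and Bronshtein [Bro76] by taking $j$ into account. We then branch on a box separator in the manner of Smith and Wormald [SW98]. Charging a separator by its number of choices follows de Berg et al. [dBB+20]. Bai et al. [BBF+26] combine that idea with convex approximation and Hölder's inequality for exact $k$-means.

**Preliminary Step: Fixing the scale.** The optimum is one of the client–center distances, and an optimum of zero is easy to detect. We try each positive distance and scale it to 1. It then suffices to find a solution of cost at most $1+\varepsilon$ whenever one of cost at most 1 exists.

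Delete the candidate centers that have no client within distance 1. In each coordinate, sort the remaining points and shrink every gap longer than 3 to length 3. This changes no distance that is at most 2 before or after the operation.

If a solution of cost at most 1 exists, then before shrinking all points lay in $k$ balls of radius 2. After shrinking they therefore lie in a cube of side $7k$, which we call the *bounding cube*. We reject the guess if they do not. For rational input, the algorithm compares only algebraic numbers of constant degree, so each comparison takes polynomial time.

**Step 1: Counting the ways to fill a cell.** We start with a statement about convex functions.

**Lemma 3.** *Consider the functions on $[0,1]^m$ that are maxima of at most $j$ affine functions with coefficients $O(1)$. For $0<\delta\le1$, they can be partitioned into $2^{O(j\log(1+\delta^{-m/2}/j))}$ classes of diameter at most $\delta$ in the supremum norm.*

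*Proof.* Put $\eta=\sqrt{\delta/14}$ and $\mu=\delta^{-m/2}$. We encode each such function $g$ by $O(j\log(1+\mu/j))$ bits that determine it to within $7\eta^2=\delta/2$.

*Selecting pieces.* Choose any point $x_1$ and an affine piece $\ell_1$ of $g$ with $\ell_1(x_1)=g(x_1)$. While there is a point $x_i$ with $g(x_i)>\max_{i'<i}\ell_{i'}(x_i)+4\eta^2$, choose a piece $\ell_i$ with $\ell_i(x_i)=g(x_i)$. This stops after $s\le j$ pieces. The function $\tilde g=\max_i\ell_i$ satisfies $g-4\eta^2\le\tilde g\le g$.

Let $a_i$ be the gradient of $\ell_i$. Let $y_i$ be a point farthest from $x_i$ in the set
$$R_i=\{x\in[0,1]^m:\tilde g(x)-\ell_i(x)\le\eta^2\},$$
and put $D_i=1+\lfloor\|y_i-x_i\|/\eta\rfloor$. We claim that
$$\sum_i D_i=O(\mu).\tag{1}$$

Let $I_i$ be the segment from $x_i$ to $(x_i+y_i)/2$, and let $i'<i$. The affine function $\ell_i-\ell_{i'}$ is at least $4\eta^2$ at $x_i$ and at least $-\eta^2$ at $y_i$. Hence it is at least $\frac32\eta^2$ on $I_i$. It is at most $0$ at $x_{i'}$ and at most $\eta^2$ at $y_{i'}$. Hence it is at most $\frac12\eta^2$ on $I_{i'}$. For $x\in I_i$ and $x'\in I_{i'}$ we get
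$$\|(x+a_i)-(x'+a_{i'})\|^2\ge4\langle a_i-a_{i'},x-x'\rangle\ge4\eta^2 .$$
So the open $\eta$-neighborhoods of the segments $I_i+a_i$ are disjoint. They have volumes $\Omega(D_i\eta^m)$ and lie in a ball of radius $O(1)$. This proves (1).

*Rounding.* Round $x_i$ to a nearest $\bar x_i\in\frac\eta m\mathbb Z^m$, round $a_i$ to a nearest $\bar a_i\in\frac{\eta}{mD_i}\mathbb Z^m$, and round $\ell_i(\bar x_i)$ to a nearest $\bar v_i\in\eta^2\mathbb Z$. The function $\bar\ell_i(x)=\bar v_i+\langle\bar a_i,x-\bar x_i\rangle$ satisfies, for all $x\in\mathbb R^m$,
$$|\bar\ell_i(x)-\ell_i(x)|\le2\eta^2+\eta\|x-x_i\|/D_i.\tag{2}$$

On $[0,1]^m$, the function $\psi_i=\tilde g-\ell_i$ is convex and nonnegative. It vanishes at $x_i$ and exceeds $\eta^2$ at distance $D_i\eta$ from $x_i$. By convexity, $\psi_i(x)\ge\eta\|x-x_i\|/D_i$ whenever $\|x-x_i\|\ge D_i\eta$. Hence the right side of (2) is at most $3\eta^2+\psi_i(x)$ throughout the cube.

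It follows that $\bar\ell_i\le\tilde g+3\eta^2$ on the cube, and that $\bar\ell_i\ge\tilde g-3\eta^2$ wherever $\ell_i=\tilde g$. So $\max_i\bar\ell_i$ is within $7\eta^2$ of $g$.

*Encoding.* The points $z_i=x_i+a_i$ lie in a cube of side $O(1)$. Divide it into $O(\mu)$ cubes of side $\eta$, ordered so that consecutive cubes are adjacent, and renumber the pieces in this order. The numbers $E_i=1+\|z_i-z_{i-1}\|/\eta$, for $i\ge2$, then sum to $O(s+\mu)$, which is $O(\mu)$ by (1).

Each $\ell_i$ is a largest piece at $x_i$, so
$$0\le\ell_i(x_i)-\ell_{i-1}(x_i)\le\langle a_i-a_{i-1},x_i-x_{i-1}\rangle .$$
Expanding $\|z_i-z_{i-1}\|^2$ shows that this inner product, $\|x_i-x_{i-1}\|^2$ and $\|a_i-a_{i-1}\|^2$ are all at most $E_i^2\eta^2$. Together with (2), this gives $|\bar v_i-\bar\ell_{i-1}(\bar x_i)|=O(E_i^2\eta^2)$.

Given the preceding record, the record $(D_i,\bar x_i,\bar a_i,\bar v_i)$ is therefore specified by $O(1)$ integers of absolute value $O(D_iE_i^2)$. In a self-delimiting code this takes $O(\log(2D_iE_i))$ bits. The first record takes $O(\log(1+\mu))$ bits. By concavity of the logarithm, the total is $O(\log(1+\mu)+s\log(1+\mu/s))$. The lemma follows because $s\log(1+\mu/s)$ increases with $s$. ∎

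Partition $\mathbb R^d$ into grid *cells* of side $\xi=1/(3d)$. For nonempty sets $S,S'\subseteq\mathcal F$, define
$$\rho_S(p)=\max\{1,\mathsf{dist}(p,S)\},\qquad \Delta(S,S')=\max_{p\in\mathcal C}|\rho_S(p)-\rho_{S'}(p)|.$$
A family of sets is *$\delta$-separated* if $\Delta(S,S')>\delta$ for any two of its members.

**Lemma 4.** *Let $Q$ be a cell and $0<\delta\le1$. A $\delta$-separated family of nonempty subsets of $\mathcal F\cap Q$, each of size at most $j$, has at most $2^{O(j\log(1+\delta^{-m/2}/j))}$ members.*

*Proof.* Put the origin at the center of $Q$, and let $Q^+$ be the concentric cube of side $3\xi$. The function
$$g_S(x)=\|x\|^2-\mathsf{dist}(x,S)^2=\max_{f\in S}\,(2\langle x,f\rangle-\|f\|^2)$$
is a maximum of at most $j$ affine functions. Apply Lemma 3 with accuracy $2\xi\delta$ on each of the $2d$ facets of $Q^+$. It suffices to show that $|g_S-g_{S'}|\le2\xi\delta$ on $\partial Q^+$ implies $\Delta(S,S')\le\delta$.

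For $x\in\partial Q^+$, both $\mathsf{dist}(x,S)$ and $\mathsf{dist}(x,S')$ are at least $\xi$, so they differ by at most $\delta$. If $p\in Q^+$, then $\rho_S(p)=\rho_{S'}(p)=1$, because $Q^+$ has diameter at most 1. Otherwise, a shortest segment from $p$ to $S$ meets $\partial Q^+$ at some point $x$, and
$$\mathsf{dist}(p,S')\le\|p-x\|+\mathsf{dist}(x,S)+\delta\le\mathsf{dist}(p,S)+\delta .$$
The same holds with $S$ and $S'$ exchanged. ∎

**Lemma 5.** *For a cell $Q$, in time $O^*(2^{O(\lambda^{1/d}k^{1-1/d})})$ one can compute families $\mathcal D_{Q,1},\dots,\mathcal D_{Q,k}$ of nonempty subsets of $\mathcal F\cap Q$ with the following properties. The family $\mathcal D_{Q,j}$ has $2^{O(\lambda^{1/d}j^{1-1/d})}$ members, each of size at most $j$. For every $j$-element set $S\subseteq\mathcal F\cap Q$, it has a member $S'$ with $\Delta(S,S')\le\varepsilon$.*

*Proof.* Put $t_0=\lceil\log_2\lambda\rceil$ and $\delta_t=\varepsilon/(4(1+|t-t_0|)^2)$, so that $\sum_{t\ge0}\delta_t<\varepsilon$. For $j=1$, list all singletons. For $j\ge2$, list all unions of a member of $\mathcal D_{Q,\lfloor j/2\rfloor}$ and a member of $\mathcal D_{Q,\lceil j/2\rceil}$. Let $\mathcal D_{Q,j}$ be a greedily chosen maximal $\delta_t$-separated subfamily of the list, where $t=\lceil\log_2j\rceil$.

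Since $\rho_{S_1\cup S_2}=\min\{\rho_{S_1},\rho_{S_2}\}$, we have
$$\Delta(S_1\cup S_2,S_1'\cup S_2')\le\max\{\Delta(S_1,S_1'),\Delta(S_2,S_2')\}.$$
By induction, every $j$-element set is within $\delta_0+\dots+\delta_t<\varepsilon$ of a member of $\mathcal D_{Q,j}$.

Write $u=t_0-t$, so that $\lambda/j=\Theta(2^u)$. Lemma 4 gives
$$\log|\mathcal D_{Q,j}|=O\big(j\log(1+(1+|u|)^m2^u)\big).$$
The last logarithm is $O(1+u)$ for $u\ge0$, and $O((1+|u|)^m2^u)$ for $u<0$. As $d\ge2$, it is $O(2^{u/d})=O((\lambda/j)^{1/d})$ in both cases. This gives the size bound, and the time bound follows. ∎

Put $\mathcal D_{Q,0}=\{\emptyset\}$. A *labeling* of a set of cells gives each cell $Q$ a *weight* $j_Q\in\{0,\dots,k\}$ and a set $S_Q\in\mathcal D_{Q,j_Q}$. It *covers* the clients within distance $1+\varepsilon$ of $\bigcup_QS_Q$. By Lemma 5, a solution of cost at most 1 yields a labeling of total weight at most $k$ that covers $\mathcal C$.

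**Step 2: Finding a light shell.** Index the cells by $\mathbb Z^d$, and measure distances between cells by the $\ell_\infty$ distance of their indices. For a cell $u$ and an integer $r\ge0$, the *shell* $Z(u,r)$ consists of the cells whose distance from $u$ lies in $[r-6d,r+6d]$. The cells closer to $u$ are *inner*, and the cells farther away are *outer*. Put $\theta=1/(3^d+1)$.

**Lemma 6.** *For every labeling of total weight $W\ge1$, there are a cell $u$ meeting the bounding cube and an $r=O(k)$ with the following properties. The shell $Z(u,r)$ has weight at most $26dW/(r+1)$. The inner cells and the outer cells each have total weight at most $(1-\theta)W$.*

*Proof.* Among all $\ell_\infty$-balls of cells with weight at least $\theta W$, take one of smallest radius $M$. We may assume that its center $u$ meets the bounding cube, and $M=O(k)$.

Each cell lies in at most $12d+1$ of the shells $Z(u,M),\dots,Z(u,2M)$. So one of them, $Z(u,r)$, has weight at most $(12d+1)W/(M+1)\le26dW/(r+1)$.

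The outer cells avoid the chosen ball, so their weight is at most $(1-\theta)W$. If $M\le1$, there are no inner cells. Otherwise the inner cells lie in a ball of radius $2M$, which is covered by $3^d$ balls of radius $M-1$. By minimality, their weight is at most $3^d\theta W=(1-\theta)W$. ∎

**Step 3: Branching on the shell.** A subproblem is a pair $(\mathcal C',k')$ with $\mathcal C'\subseteq\mathcal C$, and we start from $(\mathcal C,k)$. If $\mathcal C'$ is empty, return the empty set. Otherwise, fail if $k'=0$. In the remaining case, enumerate

- all $u$ and $r$ in the range of Lemma 6;
- all labelings of $Z(u,r)$ of total weight $k_0\le26dk'/(r+1)$;
- all integers $0\le k_1,k_2\le(1-\theta)k'$ with $k_0+k_1+k_2\le k'$.

For each choice, remove from $\mathcal C'$ the clients covered by the labeling. Let $\mathcal C_1$ consist of the remaining clients in cells at distance at most $r$ from $u$, and let $\mathcal C_2$ consist of the others. Recurse on $(\mathcal C_1,k_1)$ and $(\mathcal C_2,k_2)$. If both calls succeed, return their centers together with those of the labeling. Fail if no choice succeeds.

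**Analysis.** A returned set has at most $k'$ centers and is within distance $1+\varepsilon$ of every client in $\mathcal C'$.

Conversely, suppose a labeling of weight at most $k'$ covers $\mathcal C'$. Consider the branch that takes the shell from Lemma 6 with its true labels. Points within distance $1+\varepsilon\le2$ of each other lie in cells at distance at most $6d$. So the inner part of the labeling covers $\mathcal C_1$, and the outer part covers $\mathcal C_2$. By induction, the call succeeds.

It remains to count the branches. A shell has $A=O((r+1)^{d-1})$ cells, and its weight is at most $b=\lfloor26dk'/(r+1)\rfloor$. Thus $b^{1-1/d}A^{1/d}=O(k'^{\,1-1/d})$ for every $r$. There are at most $\binom{A+b}{b}$ ways to assign weights. For $b\ge1$, the inequality $\ln(1+x)\le x^\alpha/\alpha$, valid for $0<\alpha\le1$, gives
$$\ln\tbinom{A+b}{b}\le b\ln(1+A/b)+A\ln(1+b/A)=O(b^{1-1/d}A^{1/d}).$$
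For fixed weights, Hölder's inequality gives $\sum_Qj_Q^{1-1/d}\le b^{1-1/d}A^{1/d}$. By Lemma 5, a call therefore has $k^{O(1)}2^{O(\lambda^{1/d}k'^{\,1-1/d})}$ branches.

The budget $k'$ decreases geometrically, so the total number of calls is
$$k^{O(\log k)}\,2^{O(\lambda^{1/d}k^{1-1/d})}=2^{O(\lambda^{1/d}k^{1-1/d})}.$$
This proves Theorem 1.

## 3 Hardness

We now prove Theorem 2. Fix $d\ge3$ and put $m=d-1\ge2$. We reduce from Vertex Cover.

**Proposition 7** ([IPZ01, JS99]). *Under ETH, there is a $\delta>0$ such that Vertex Cover on $N$-vertex graphs of maximum degree 3 cannot be solved in time $O^*(2^{\delta N})$.*

Following Feder and Greene [FG88], we transmit information along paths that alternate between centers and clients. In the usual constructions, such as the cube wiring of [dBB+20], distinct paths stay a constant distance apart. However, two parallel paths with unit steps and aligned nodes need only be $\Theta(\sqrt\varepsilon)$ apart, by Pythagoras' theorem. A unit cross-section can thus carry $\Theta(\varepsilon^{-m/2})$ paths.

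The difficulty is that such a dense bundle cannot turn sharply without losing its alignment. We therefore permute paths only where they all run nearly straight, and we move whole bundles along curves of very small curvature. A three-stage Clos network [Clo53] combines these two operations to realize an arbitrary graph.

A *wiring* $\mathcal W$ of $G=(V,E)$ is a graph with a node for each vertex and each edge of $G$. For each incident pair $(v,e)$, it contains a path from $v$ to $e$, called a *wire*. The wires are internally disjoint, and each has the form
$$v=f_0,\ p_1,\ f_1,\ \dots,\ p_{2t},\ f_{2t},\ e$$
for some $t\ge1$ that may depend on the wire. Thus a wire has $4t+1$ *steps*. The nodes $f_i$ are *centers*, and the other nodes are *clients*. We call this the *type* of a node. Let $t(\mathcal W)$ be the sum of the values $t$ over all wires, and let $\mathrm{vc}(G)$ be the vertex cover number of $G$.

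**Lemma 8.** *The smallest set of centers containing a neighbor of every client has size $\mathrm{vc}(G)+t(\mathcal W)$.*

*Proof.* Let $U$ be a vertex cover. Take $U$, take $f_2,f_4,\dots,f_{2t}$ on each wire that starts in $U$, and take $f_1,f_3,\dots,f_{2t-1}$ on every other wire. These $|U|+t(\mathcal W)$ centers serve all clients.

Conversely, suppose $S$ serves all clients. On each wire, the clients $p_2,p_4,\dots,p_{2t}$ force $S$ to contain at least $t$ internal centers. Let $U$ consist of the vertices that lie in $S$ or start a wire with more than $t$ internal centers in $S$. Then $|U|\le|S|-t(\mathcal W)$.

Every edge $e$ has a wire $(v,e)$ with $f_{2t}\in S$. If $v\notin S$, then $p_1,p_3,\dots,p_{2t-1}$ force $t$ further internal centers on that wire. In either case $v\in U$, so $U$ is a vertex cover. ∎

The geometric part of the reduction is the following lemma, proved in Section 3.1.

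**Lemma 9.** *Let $r\ge q\ge2$ be integers and let $h=1/q$. Every graph of maximum degree 3 with at most $q^{2m}r^m/10$ vertices has a wiring with $O(q^{2d-1}r^d)$ nodes that can be placed in $\mathbb R^d$ so that, for every client $p$ and center $f$,*
$$\|p-f\|\le\sqrt{1+h^2}\ \text{ if they are adjacent,}\qquad\|p-f\|\ge\sqrt{1+2h^2}\ \text{ otherwise.}\tag{3}$$
*The wiring, and a rational point within distance $h^2/100$ of each node, can be computed in time polynomial in $r$.*

*Proof of Theorem 2.* Let $A$ be an integer constant such that the wiring in Lemma 9 has at most $Aq^{2d-1}r^d$ nodes. Choose a rational $0<c_0\le1/2$ with $Ac_0^{3d-1}\le1$, and put $\varepsilon_0=c_0^2/4$. Suppose that
$$\varepsilon\le\varepsilon_0\quad\text{and}\quad k\ge\varepsilon^{-(3d-1)/2}.\tag{4}$$
Set
$$q=\lfloor c_0/\sqrt\varepsilon\rfloor,\qquad r=\big\lfloor(k/(Aq^{2d-1}))^{1/d}\big\rfloor .$$
Then $q\ge2$ and $h^2/4\ge\varepsilon$. Also $k\ge Aq^{3d-1}$, so $r\ge q$. Finally, $q^{2m}r^m=\Omega((kq)^{m/d})$. Hence there is a constant $c>0$, depending only on $d$, such that Lemma 9 applies to every graph $G$ of maximum degree 3 with
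$$N\le c\,(k/\sqrt\varepsilon)^{1-1/d}\tag{5}$$
vertices. The resulting wiring $\mathcal W$ has at most $k$ nodes.

Use the rational points from Lemma 9 as clients and candidate centers. Adjacent pairs are at distance at most $R=\sqrt{1+h^2}+h^2/50<1.13$. Since $h\le1/2$, we have $\sqrt{1+2h^2}-\sqrt{1+h^2}\ge0.42h^2$. All other client–center pairs are therefore at distance at least
$$R+0.38h^2>(1+h^2/4)R\ge(1+\varepsilon)R.$$

To decide whether $\mathrm{vc}(G)\le\tau$, where $\tau\le N$, add $k-\tau-t(\mathcal W)\ge0$ remote clients, each with its own coincident candidate center. The instance has at most $3k$ points. By Lemma 8, its optimum with $k$ centers is at most $R$ if $\mathrm{vc}(G)\le\tau$, and exceeds $(1+\varepsilon)R$ otherwise. A $(1+\varepsilon)$-approximation distinguishes the two cases.

In both (a) and (b), given $G$, take the least $k$ that satisfies (5). This $k$ is polynomial in $N$. For large $N$, condition (4) holds and $(k/\sqrt\varepsilon)^{1-1/d}\le2N/c$. An algorithm as in the theorem would thus solve Vertex Cover in time $O^*(2^{2\gamma N/c})$. For $\gamma=c\delta/2$, this contradicts Proposition 7. ∎

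### 3.1 Placing the Wires

Write $[j]=\{0,\dots,j-1\}$, and let $e_1,\dots,e_d$ be the standard basis. Write points of $\mathbb R^d$ as $(x,z)$, with horizontal part $x\in\mathbb R^m$ and *height* $z$. All wires run upward, from the vertices of $G$ to its edges.

The placement is a stack of *stages*. A stage lies between two horizontal hyperplanes, includes the nodes on both, and has the following properties.

1. Every wire has a node on each of the two hyperplanes, and all nodes on one hyperplane have the same type.
2. Every step of a wire gains height at least $0.9$.
3. Condition (3) holds among the nodes of the stage.

Consecutive stages share a hyperplane and the nodes on it. If two nodes lie in no common stage, some bounding hyperplane lies strictly between them. Their heights then differ by at least $1.8>\sqrt{1+2h^2}$. So (3) holds for the whole stack.

**Straight stages.** In a straight stage, each wire has a *position* $P(t)\in\mathbb Z^m$ at time $t=0,1,\dots$. Its $t$-th node is at $(hP(t),z_0+t)$, where $z_0$ is the height of the lower hyperplane. We require two things:

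- each step changes the position by at most 1 in $\ell_1$;
- non-adjacent nodes at consecutive times have positions at $\ell_1$-distance at least 2.

An integer vector of $\ell_1$-norm at least 2 has Euclidean norm at least $\sqrt2$. Nodes at equal times have the same type, and nodes at least two time units apart are at distance at least 2. So these requirements imply (3).

A wire is at *site* $u\in\mathbb Z^m$ if its horizontal part is $9hu$. Put $L=20mqr$. For $a\in\mathbb Z^m$, *block* $a$ is the set of sites $La+[L]^m$. We rearrange the wires within blocks using a standard routing result.

**Theorem 10** ([ACG94]). *Every permutation of tokens on the grid graph $[L]^m$ can be carried out in at most $(2m-1)L$ rounds, each of which exchanges tokens along the edges of a matching. The rounds can be found in polynomial time.*

**Lemma 11 (Shuffle).** *Suppose the wires are at distinct sites and have distinct target sites, each in the wire's own block. Then a straight stage takes all wires to their targets in $O(L)$ steps, and this number of steps is divisible by 4.*

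*Proof.* Fill the unused sites of the occupied blocks with dummy tokens, and apply Theorem 10 in all these blocks simultaneously. We simulate each round in 16 steps.

To exchange the tokens at sites $u$ and $u+e_i$, choose a horizontal direction $e_{i'}$ with $i'\ne i$, which exists because $m\ge2$. The first token takes three steps along $e_{i'}$. Then the two tokens simultaneously take nine steps along $e_i$ and $-e_i$, respectively. Finally, the first token takes three steps along $-e_{i'}$, and both wait one step. Unmatched tokens keep their positions.

The two tokens of an exchange are always at $\ell_1$-distance at least 3. After scaling by 9, the matching edges and unmatched sites are pairwise at distance at least 9, and each token stays within distance 3 of its own edge or site. So any two tokens are at distance at least 3 at equal times, and at least 2 at consecutive times. ∎

**Curved stages.** For $b\in[2q]^m$, *port* $(a,b)$ is the set of sites
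$$La+10mr\,b+[r]^m,$$
which lies in block $a$. Put $w=9mrh\ge18$. In horizontal coordinates, the corner of this port is at
$$o(a,b)=10w\,(2qa+b),$$
and all its sites lie within distance $w$ of the corner. Let $i^+$ denote the cyclic successor of $i$ in $\{1,\dots,m\}$. Note that $i^+\neq i$.

**Lemma 12 (Bend).** *Fix $i\in\{1,\dots,m\}$, and suppose the wires are at distinct sites, each in some port. There is a stage that translates the wires in every port $(a,b)$ to port $(a+(b_{i^+}-q)e_i,\,b)$. Each wire takes $O(L)$ steps, and its number of steps is divisible by 4.*

*Proof.* The stage has height $H=100L$, and we measure heights from its lower hyperplane. Fix a port $(a,b)$. Its wires must move along $e_i$ by $D=9hL(b_{i^+}-q)$, where $|D|\le9L$. With $\phi(x)=3x^2-2x^3$, define the *core* of the port to be the curve
$$\{(o(a,b)+D\phi(z/H)e_i,\ z):0\le z\le H\}.$$
Let $\Gamma(s)$, for $0\le s\le\Lambda$, be its arc-length parametrization. Let $T(s)$ be its unit tangent and $\kappa(s)$ its signed curvature.

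On $[0,1]$ we have $|\phi'|\le3/2$ and $|\phi''|\le6$. So the slope of the core relative to the vertical is at most $0.135$, and $H\le\Lambda\le2H$. Also $|\kappa|\le54L/H^2\le1/(100L)$.

Choose a multiple $J$ of 4 with $\Lambda\le J\le\Lambda+5$, and put $\sigma=\Lambda/J$. From $L\ge40q^2$ and $w/L=9h^2/20$ we obtain
$$|\kappa|\le\frac{h^2}{4000},\qquad w|\kappa|\le\frac{h^2}{200},\qquad0\le1-\sigma\le\frac{h^2}{800}.\tag{6}$$

Let $\Phi_s$ be the rotation in the $(e_i,e_d)$-plane that takes $e_d$ to $T(s)$ and fixes the other coordinates. Consider a wire that starts at horizontal offset $y$ from the corner, so $\|y\|\le w$. We place its nodes at
$$X(s,y)=\Gamma(s)+\Phi_sy,\qquad s=0,\sigma,2\sigma,\dots,J\sigma.$$
Both $\Phi_0$ and $\Phi_\Lambda$ are the identity, so the wire starts and ends at the required sites. With the sign convention $T'=\kappa\,\Phi_se_i$, we have $\partial_sX(s,y)=(1-y_i\kappa(s))T(s)$. Hence, for $s<s'$,
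$$X(s',y')-X(s,y)=\Phi_s(y'-y)+\int_s^{s'}(1-y'_i\kappa(t))\,T(t)\,dt.\tag{7}$$
The first term is orthogonal to $T(s)$. Nodes from one port with the same $s$ have the same type, so three cases remain for (3).

*Same port, one step apart.* Let $s'=s+\sigma$. By (6), the integral in (7) differs from $T(s)$ by at most
$$(w+1)\max|\kappa|+(1-\sigma)<h^2/100.$$
So the distance between the nodes is within $h^2/100$ of $\sqrt{1+\|y'-y\|^2}$. On the same wire, $y'=y$, and the distance is at most $1+h^2/100\le\sqrt{1+h^2}$. On different wires, $\|y'-y\|\ge9h$, and the distance is at least $\sqrt{1+81h^2}-h^2/100\ge\sqrt{1+2h^2}$.

*Same port, $j\ge2$ steps apart.* Any two tangents of the core make an angle of at most $0.27$. By (6), the integrand in (7) has inner product at least $0.95$ with every tangent. Projecting (7) onto $T(s)$ shows that the distance is at least $0.95j\sigma\ge1.8$. Taking $y'=y$ and projecting onto $T(0)=e_d$ shows in the same way that every step gains height at least $0.9$.

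*Different ports.* If the two corners differ in a coordinate other than $i$, the cores are at least $10w$ apart in that coordinate. Otherwise, the ports have the same $b_{i^+}$, and hence the same $D$. Their cores are then translates of each other by at least $10w$ along $e_i$. By the slope bound, two points on these cores differ by at least $5w$ in height or in coordinate $i$. Every node is within $w$ of its core, so the nodes are at distance at least $3w>2$. ∎

*Proof of Lemma 9.* We use the $q^m$ blocks with $a\in[q]^m$. Put $B=(qr)^m\ge16$. Both $|V|$ and $|E|$ are at most $0.15\,q^mB\le q^m\lfloor B/3\rfloor$.

*The ends of the wires.* Call a site a *hub* if all its coordinates are $1$ modulo $4$. Each block has $(L/4)^m\ge B$ hubs. Assign distinct hubs to the vertices of $G$, using at most $\lfloor B/3\rfloor$ per block.

The first stage is a straight stage of nine steps, which we call the *fork*. The at most three wires of the vertex at hub $u$ walk directly to distinct sites among $u+e_1$, $u-e_1$ and $u+e_2$. These sites lie in the block of $u$. On two wires of one vertex, the positions at times $t\ge1$ and $t+1$ are at $\ell_1$-distance $2t+1$. The node at time 0 is adjacent to the next node of each of its wires. Positions belonging to different hubs are at distance at least 18. So the requirements for a straight stage hold.

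Assign hubs to the edges of $G$ in the same way. The last stage is a fork turned upside down, which joins the two wires of each edge at its hub.

*The routes.* Each wire must now travel from a site in some block $a$ to a prescribed site in some block $a'$. At most $B$ wires start in any block, and at most $B$ end in any block. Apply König's edge-coloring theorem to the bipartite multigraph between starting and ending blocks. It colors the wires with $B$ colors so that wires with the same $a$, or with the same $a'$, get different colors. Identify the colors with the pairs $(c,y)\in[q]^m\times[r]^m$.

We first send each wire of color $(c,y)$ from its block $a$ to block $c$. Define $b\in[2q]^m$ by $b_{i^+}=q+c_i-a_i$ for all $i$. Use one shuffle to move the wire to site $La+10mr\,b+y$. This site determines $a$, $c$ and $y$, so the targets are distinct. Then apply Lemma 12 for $i=1,\dots,m$ in turn. The $i$-th bend changes coordinate $i$ of the block index from $a_i$ to $c_i$, and keeps the wires at distinct sites of ports.

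In the same way, one more shuffle and $m$ more bends send each wire from block $c$ to block $a'$. This time the target site of the shuffle determines $c$, $a'$ and $y$, so the targets are again distinct. A third shuffle takes each wire to its prescribed site. We then add a straight stage of three vertical steps, followed by the inverted fork.

*Length and size.* Each shuffle and each bend contributes a multiple of 4 steps to every wire. The other stages contribute $9+3+9=21$ steps. So every wire has length $1$ modulo $4$, and we have built a wiring that satisfies (3). There are at most $q^{2m}r^m$ wires, each with $O(L)=O(qr)$ nodes, for a total of $O(q^{2d-1}r^d)$ nodes.

All combinatorial choices take polynomial time. In a bend, the arc lengths and node coordinates are needed only to inverse-polynomial accuracy. Numerical integration and bisection provide this in time polynomial in $r$. ∎
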